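# The Label Complexity of Testing a Semi-Supervised Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-supervised methods such as manifold regularization save labels by assuming that a restricted class predicts as well as the full class. We determine, for regression with bounded labels, how many labels it takes to check this assumption. For every hypothesis class and every input distribution, the answer is given by one geometric quantity, up to a logarithm and the pseudo-dimension of the restricted class. The main step shows that the second moment method for testing lower bounds always gives the right sample size, up to a universal constant. For symmetric convex classes we then prove a square root law: if learning to error $\epsilon$ without the assumption takes $D/\epsilon$ labels, a learner that certifies its result needs order $\sqrt D/\epsilon$ labels, whatever the assumption and however much unlabeled data it has. Manifold regularization attains this limit for every bounded kernel and every input distribution.

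**Keywords:** Semi-Supervised Learning · Learning Theory · Manifold Regularization · Minimax Testing

## 1 Introduction

Manifold regularization (MR) [5] uses unlabeled data to replace a class $\mathcal F$ by a subclass $\mathcal G$ of functions that are smooth along the data. Mey, Viering and Loog [20] analyze how much this reduces the complexity of learning. The reduction is useful only if $\mathcal G$ predicts as well as $\mathcal F$, which is the *semi-supervised assumption*. They leave open whether this assumption can be tested efficiently, and whether the issue can be handled as model selection. This paper answers both questions for the square loss.

Sections 2 and 3 cover earlier work and the setting. Section 4 defines tests, learners that certify their output, and a distribution dependent quantity that we call the overlap complexity. Section 5 shows that this quantity characterizes the number of labels needed to test (Theorem 1) and to certify (Theorem 2). It also shows that model selection is a much easier problem, and proves the square root law (Theorem 3). Section 6 gives an efficient certificate for MR that attains this law. Section 7 works out an example, and Section 8 discusses what remains open.

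## 2 Related Work

Balcan et al. [2] test the cluster and margin assumptions with few label queries. With randomly drawn labels, they find that $N$ clusters require order $\sqrt N$ labels. Azizyan et al. [1] adapt to the strength of an assumption by cross-validation. Göpfert et al. [9] study when assumptions improve minimax rates, and Dughmi and Pour [7] study guarantees that can be certified from unlabeled data alone. Our certifying learners resemble the tester-learners of Rubinfeld and Vasilyan [24], but the assumption concerns the labels.

The closest results come from minimax testing. Its standard lower bound is the second moment method of Ingster [12]. Matching tests have been built for particular families, such as ellipsoids and $\ell_p$-bodies [4, 12] and quadratically convex orthosymmetric sets [21]. Li [19] and Robins and van der Vaart [23] show that the size of an honest confidence set is limited by a testing rate, and we use their reduction. Kong and Valiant [14] estimate the fit of a $d$-dimensional linear model with known covariance from order $\sqrt d$ labels. Gerber and Polyanskiy [8] observed a square root relation between testing and estimation for several classes. Jia and Polyanskiy [13] proved the corresponding lower bound for orthosymmetric convex sets in the Gaussian sequence model.

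Our characterization needs no structure on the class, and our square root law needs only convexity and symmetry about the origin. To our knowledge neither was known in this generality. The main new tool is Lemma 3.

## 3 The Semi-Supervised Setting

Let $P$ be a distribution on a measurable space $\mathcal X$. Unless marked otherwise, inner products, norms and distances are those of $L^2(P)$. Let $\mathcal F$ be a class of measurable functions $\mathcal X\to[-1,1]$.

Labeled examples are independent copies of $(X,Y)$, with $X\sim P$ and $Y\in[-3,3]$. After rescaling, these are the ranges in [20, Corollary 2] with $B=2$. We assume that $\eta(x)=\mathbb E[Y\mid X=x]$ belongs to $\mathcal F$. The noise is otherwise arbitrary and unknown. The risk $Q(f)=\mathbb E(f(X)-Y)^2$ then satisfies $Q(f)-Q(\eta)=\|f-\eta\|^2$.

Learners may be randomized and are given $P$. Our lower bounds therefore hold for any amount of unlabeled data. The certificate in Section 6 needs only a finite unlabeled sample. The letters $c,C$ denote positive universal constants that may change from line to line.

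## 4 A Framework for Testing the Assumption

Following [3, 20], an unsupervised loss $\psi$ and a level $\tau$ define the restricted class $\mathcal G=\{f\in\mathcal F:\mathbb E\,\psi(f,X)\le\tau\}$. We allow any nonempty $\mathcal G\subseteq\mathcal F$ determined by $P$. The cost of the restriction is
$$\inf_{\mathcal G}Q-\inf_{\mathcal F}Q=\operatorname{dist}(\eta,\mathcal G)^2 .$$
The assumption holds if $\eta\in\mathcal G$. It fails by $\epsilon$ if $\eta$ lies in
$$\mathcal A_\epsilon=\{f\in\mathcal F:\operatorname{dist}(f,\mathcal G)^2\ge\epsilon\}.$$

**Example: Manifold Regularization.** Here $\mathcal F$ is the unit ball of a reproducing kernel Hilbert space. For a similarity function $W\ge0$ and independent $X,X'\sim P$, the class $\mathcal G$ consists of those $f\in\mathcal F$ with $\mathbb E\,W(X,X')(f(X)-f(X'))^2\le\tau$. Both classes are convex and symmetric, and both contain $0$.

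Call a hypothesis $\hat f$ *good* if $\|\hat f-\eta\|^2\le\epsilon$, and *bad* otherwise. We compare the smallest numbers of labels that suffice for four tasks.

- $m^{\rm free}(\epsilon)$: return a good hypothesis with probability at least $9/10$, for every $\eta\in\mathcal F$.
- $m^{\rm semi}(\epsilon)$: do the same, but only for $\eta\in\mathcal G$.
- $m^{\rm test}(\epsilon)$: accept if $\eta\in\mathcal G$ and reject if $\eta\in\mathcal A_\epsilon$, each with probability at least $9/10$.
- $m^{\rm cert}(\epsilon)$: return a hypothesis or abstain. For every $\eta\in\mathcal F$, a bad hypothesis is returned with probability at most $1/10$. For $\eta\in\mathcal G$, a good one is returned with probability at least $4/5$.

The last task describes a learner that profits from the assumption but does not have to trust it.

Let $\Theta\subseteq L^2(P)$ be bounded. A *prior* is a finitely supported distribution $\pi$ on $\Theta$. With $\theta,\theta'$ drawn independently from $\pi$, define the *overlap complexity* by
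$$\mathcal E_t(\pi)=\mathbb E\cosh\big(t\langle\theta,\theta'\rangle\big),\qquad \operatorname{Ov}(\Theta)=\sup\{t\ge0:\inf_\pi\mathcal E_t(\pi)\le2\},$$
and set $\operatorname{Ov}(\emptyset)=0$. It is large when $\Theta$ supports a prior whose draws are nearly orthogonal. It increases with $\Theta$ and satisfies $\operatorname{Ov}(a\Theta)=\operatorname{Ov}(\Theta)/a^2$. It is at least $1$ for nonempty subsets of the unit ball.

## 5 Analysis of the Framework

We begin with an approximate form of the equilibrium principle of potential theory.

**Lemma 1.** *For every nonempty bounded $\Theta$ and every $t>0$ there is a prior $\rho$ whose potential $p(v)=\mathbb E_{\theta\sim\rho}\cosh(t\langle v,\theta\rangle)$ satisfies $p(v)\ge0.9\,\mathcal E_t(\rho)$ for all $v\in\Theta$.*

*Proof.* On $\Theta\times\Theta$ the function $\cosh(t\langle\cdot,\cdot\rangle)$ takes values in some interval $[1,B]$. Choose $\rho$ with $E=\mathcal E_t(\rho)<\inf_\pi\mathcal E_t(\pi)+1/(100B)$. If $p(v)<0.9E$, then for $a=1/(10B)$,
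$$\mathcal E_t\big((1-a)\rho+a\delta_v\big)\le(1-a)^2E+1.8\,a(1-a)E+a^2B\le E-0.2a+a^2B=E-\frac1{100B}.$$
This contradicts the choice of $\rho$. ∎

Note that $p$ is convex and even on all of $L^2(P)$.

### 5.1 Sample Complexity Bounds

We reduce our problems to the *sign model*. There one observes $(X,s)$ with $X\sim P$, $s\in\{-1,1\}$ and $\mathbb E[s\mid X]=\theta(X)$. The law $P_\theta$ of this pair has density $1+s\theta(x)$ with respect to $P_0$. The following lower bound is Ingster's argument.

**Lemma 2.** *Let $\Theta$ consist of functions $\mathcal X\to[-1,1]$, and let $n<\operatorname{Ov}(\Theta)/3$. Then some mixture of the laws $P_\theta^n$, $\theta\in\Theta$, is within total variation distance $1/2$ of $P_0^n$.*

*Proof.* Choose $\pi$ with $\mathcal E_{3n}(\pi)\le3$. By Jensen's inequality, the likelihood ratio of the mixture has second moment
$$\mathbb E(1+\langle\theta,\theta'\rangle)^n\le\big(\mathbb E\,e^{3n|\langle\theta,\theta'\rangle|}\big)^{1/3}\le6^{1/3}<2 .$$
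The total variation distance is at most half the square root of the $\chi^2$-divergence. ∎

The converse is the difficult direction. A large second moment may be caused by rare samples, in which case it does not directly give a test. The next lemma shows that, after some smoothing, rare samples inflate the mean square of a degree $j$ statistic by at most $e^{O(j)}$. A constant factor in the sample size will compensate for this.

We say that a function has *degree at most $j$* if it is a sum of bounded measurable functions of at most $j$ coordinates each. Under every product measure, such a function $T$ satisfies
$$\sum_l\mathbb E\operatorname{Var}_l(T)\le j\,\mathbb ET^2,\tag{1}$$
where $\operatorname{Var}_l$ is the variance in coordinate $l$ alone. Indeed, in the orthogonal Hoeffding decomposition $T=\sum_{|I|\le j}T_I$, the left side equals $\sum_I|I|\,\mathbb ET_I^2$ [22, Chapter 8].

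**Lemma 3.** *Let $P_0,P_1$ be probability measures on a space $\mathcal Z$ with $P_1\le2P_0$. Let $T:\mathcal Z^{2n}\to\mathbb R$ be symmetric and of degree at most $j$, where $j\ge1$. For $z\in\mathcal Z^n$ define*
$$S(z)=\mathbb E\,T(W_1,\dots,W_{2n})^2,$$
*where the $W_i$ are independent, with law $(\delta_{z_i}+P_0)/2$ for $i\le n$ and law $P_0$ for $i>n$. If $Z\sim P_1^n$ and $\mathbb ES(Z)>0$, then*
$$\Pr\big[S(Z)>e^{-210j}\,\mathbb ES(Z)\big]\ge\frac9{10}.$$

*Proof.* Let $M_i=\mathbb E[S(Z)\mid Z_1,\dots,Z_i]$. We show that each step lowers $\ln M_i$ by at most $20j/n$ in expectation.

Put $\bar P=(P_0+P_1)/2$, so that $P_0/2\le\bar P\le3P_0/2$. Fix $i\le n$ and the values $z_1,\dots,z_{i-1}$. Let $\mu$ be the product measure whose $l$-th factor is $(\delta_{z_l}+P_0)/2$ for $l<i$, is $\bar P$ for $i\le l\le n$, and is $P_0$ for $l>n$. Then $M_{i-1}=\mathbb E_\mu T^2$.

Let $\nu$ be $\mu$ without its $i$-th factor. Let $T_w$ be $T$ with its $i$-th argument set to $w$. Define
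$$a(w)=\|T_w\|_{L^2(\nu)},\qquad \alpha=(\mathbb E_{P_1}a^2)^{1/2},\qquad \beta=\mathbb E_{P_0}a^2 .$$
Then $M_i=(a(Z_i)^2+\beta)/2$ and $M_{i-1}=(\alpha^2+\beta)/2$. Since $\alpha^2\le2\beta$, we have $M_i\ge M_{i-1}/3$. In particular all $M_i$ are positive.

First we bound the variance of $a$. By $P_1\le2P_0$ and the triangle inequality,
$$\operatorname{Var}_{P_1}(a)\le2\operatorname{Var}_{P_0}(a)\le\mathbb E_{w,w'\sim P_0}\|T_w-T_{w'}\|^2_{L^2(\nu)}=2\,\mathbb E_\nu\operatorname{Var}_{w\sim P_0}(T_w).$$
Replace the last factor $P_0$ of $\nu$ by $\bar P$, at the cost of a factor $2$. Then exchange coordinates $i$ and $2n$, using the symmetry of $T$. This bounds the right side by $4\,\mathbb E_\mu\operatorname{Var}_{2n}(T)$. The last $n$ coordinates contribute equally to the sum in (1), so
$$\operatorname{Var}_{P_1}(a)\le\frac{4j}{n}M_{i-1}.\tag{2}$$

Next let $r=\sqrt{M_i/M_{i-1}}$, so that $r\ge1/2$ and $\mathbb Er^2=1$. The map $x\mapsto\sqrt{(x^2+\beta)/2}$ is $2^{-1/2}$-Lipschitz. Since $a\ge0$, this gives
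$$M_{i-1}\,\mathbb E(r-1)^2\le\tfrac12\mathbb E_{P_1}(a-\alpha)^2=\alpha(\alpha-\mathbb E_{P_1}a)\le\operatorname{Var}_{P_1}(a).$$
From $-\ln r\le(1-r)/r$ we get
$$-\ln r^2+r^2-1\le(1+2/r)(r-1)^2\le5(r-1)^2 .$$
Taking expectations and using (2) yields $\mathbb E[-\ln r^2]\le20j/n$.

Summing over $i$ gives $\mathbb E\ln(M_0/M_n)\le20j$. The negative part of $\ln(M_0/M_n)$ is at most $M_n/M_0$, which has mean $1$. So the positive part has mean at most $21j$, and Markov's inequality finishes the proof. ∎

We can now build a test. Its starting point is the expansion of the likelihood ratio by degree, which is familiar from the low-degree method [15].

**Lemma 4.** *Let $V\subseteq L^2(P)$ be spanned by finitely many bounded functions, possibly none, and let $\Pi$ be the orthogonal projection onto $V^\perp$. Let $\Theta$ be a nonempty set of functions $\mathcal X\to[-1,1]$. If $n\ge C_0\operatorname{Ov}(\Pi\Theta)$, where $C_0$ is universal, then there is a test in the sign model that uses $n$ examples, accepts if $\theta\in V$ and rejects if $\theta\in\Theta$, each with probability at least $9/10$.*

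*Proof.* Let $t=2\operatorname{Ov}(\Pi\Theta)$, and take $\rho$ from Lemma 1 for the set $\Pi\Theta$. Then $E=\mathcal E_t(\rho)>2$. For even $j$ with $2\le j\le n$ define
$$T_j\big((x_i,s_i)_{i\le2n}\big)=\sum_{I\subseteq\{1,\dots,2n\},\,|I|=j}\ \mathbb E_{v\sim\rho}\prod_{i\in I}s_iv(x_i),$$
and let $S_j$ be the corresponding statistic from Lemma 3. The test rejects if $S_j>(8n/t)^jE$ for some such $j$.

When the data come from $P_\theta^n$, the variables $W_1,\dots,W_{2n}$ have the unconditional law $P_{\theta/2}^n\otimes P_0^n$.

Suppose first that $\theta\in V$. For $v,v'$ in the support of $\rho$, every coordinate satisfies $\mathbb E[sv(X)]=0$ and $\mathbb E[sv(X)\,sv'(X)]=\langle v,v'\rangle$. Hence
$$\mathbb ES_j=\binom{2n}{j}\mathbb E_{v,v'\sim\rho}\langle v,v'\rangle^j\le(2n/t)^jE .$$
The test rejects with probability at most $4^{-2}+4^{-4}+\dots=1/15$.

Suppose now that $\theta\in\Theta$, and put $b_j=\mathbb E_{v\sim\rho}\,t^j\langle\theta,v\rangle^j/j!$. Since $\langle\theta,v\rangle=\langle\Pi\theta,v\rangle$, Lemma 1 gives
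$$b_2+b_4+\dots\ge0.9E-1>0.4E .$$
As $2^{-2}+2^{-4}+\dots=1/3$, some even $j\ge2$ has $b_j\ge2^{-j}E$. Also $b_j\le(et/j)^j$, so $j\le2et\le n$. Using $\binom nj j!\ge(n/e)^j$, we obtain
$$\mathbb ET_j(W)=\binom nj\frac{j!\,b_j}{(2t)^j}\ge\Big(\frac n{4et}\Big)^jE,\qquad\text{so}\qquad\mathbb ES_j\ge\Big(\frac n{4et}\Big)^{2j}E .$$
By Lemma 3, $S_j$ exceeds its threshold with probability at least $9/10$ once $n\ge128e^{212}t$. ∎

For $V=\{0\}$, Lemmas 2 and 4 show that the sample complexity of testing $\theta=0$ against an *arbitrary* set $\Theta$ is of order $\operatorname{Ov}(\Theta)$. Our first main result follows. We write $\mathcal N(\mathcal G,\delta)$ for the smallest size of a $\delta$-cover of $\mathcal G$ with centers in $\mathcal G$.

**Theorem 1.** *Let $P$ and $\mathcal G\subseteq\mathcal F$ be arbitrary, with $\mathcal A_\epsilon\neq\emptyset$. Put $\Lambda=\sup_{g\in\mathcal G}\operatorname{Ov}(\mathcal A_\epsilon-g)$. Then*
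$$\Lambda\le m^{\rm test}(\epsilon)\le C\Lambda\,\ln\big(2\mathcal N(\mathcal G,c/\sqrt\Lambda)\big).$$
*If $\mathcal G$ has pseudo-dimension $k$, the upper bound is at most $C(k+1)\Lambda\ln(2+\Lambda)$.*

*Proof.* For the lower bound fix $g\in\mathcal G$. Use the labels $Y=g(X)+2s$, where $s$ follows the sign model with $\theta=(\eta-g)/2$. These labels lie in $[-3,3]$ and have regression function $\eta$. By Lemma 2, no test succeeds with fewer than $\frac43\operatorname{Ov}(\mathcal A_\epsilon-g)$ labels.

For the upper bound we may assume $\Lambda<\infty$, and we note that $\Lambda\ge1/4$. Let $n_0=\lceil16C_0\Lambda\rceil$. Given $g\in\mathcal G$, replace each label by a random sign with mean $(Y-g(X))/4$. This produces the sign model with $\theta=(\eta-g)/4$. Apply Lemma 4 with $V=\{0\}$, $\Theta=(\mathcal A_\epsilon-g)/4$ and $n_0$ examples.

The resulting test rejects every $\eta\in\mathcal A_\epsilon$ with probability at least $9/10$. If $\|\eta-g\|^2\le1/n_0$, the $\chi^2$-divergence of $P_\theta^{n_0}$ from $P_0^{n_0}$ is at most $e^{1/16}-1$. Their total variation distance is then below $0.13$, so the test accepts with probability at least $3/4$.

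Take an $n_0^{-1/2}$-cover of $\mathcal G$ of smallest size $N$. Run the test of each center on the same $\lceil8\ln(10N)\rceil$ independent batches, and take its majority vote. By Hoeffding's inequality, each vote errs with probability at most $1/(10N)$ in the two cases above. Accept if some center is accepted. A union bound shows that this test succeeds.

The last claim follows from the bound $\ln\mathcal N(\mathcal G,\delta)\le C(k+1)\ln(2/\delta)$ for $\delta\le1$ [11]. ∎

For convex classes and certifying learners we can remove the logarithm, and the dependence on $k$ becomes additive. Write $\mathcal F_{\ge\epsilon}=\{f\in\mathcal F:\|f\|^2\ge\epsilon\}$.

**Theorem 2.** *If $0\in\mathcal G$, then $m^{\rm cert}(\epsilon)\ge\operatorname{Ov}(\mathcal F_{\ge5\epsilon})$. If in addition $\mathcal F=-\mathcal F$, both classes are convex, and $\mathcal G$ has pseudo-dimension $k$, then for $\epsilon\le1$,*
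$$m^{\rm cert}(\epsilon)\le C\Big(\operatorname{Ov}(\mathcal F_{\ge\epsilon/162})+\frac{k+1}{\epsilon}\Big).$$

*Proof.* For the lower bound use the labels $Y=2s$. Consider the event that the learner returns some $\hat f$ with $\|\hat f\|^2\le\epsilon$. It has probability at least $4/5$ if $\eta=0$, and at most $1/10$ if $\eta\in\mathcal F_{\ge5\epsilon}$. Lemma 2 gives the claim.

For the upper bound, the span $V$ of $\mathcal G$ has dimension at most $k$. Otherwise, the values on suitable $k+1$ points of the convex hull of $0$ and $k+1$ independent members of $\mathcal G$ would contain a cube. These points would be pseudo-shattered.

Let $\Pi$ project onto $V^\perp$, and let $\delta^2=\epsilon/2$. The learner estimates the coefficients of $\eta$ in an orthonormal basis $(e_l)$ of $V$ by the sample means of $Ye_l(X)$. The resulting $\hat f$ satisfies $\mathbb E\|\hat f-(I-\Pi)\eta\|^2\le9k/n$. With $\lceil180k/\epsilon\rceil$ labels, this error is at most $\epsilon/2$ with probability at least $9/10$.

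The learner then applies Lemma 4 to signs with mean $Y/3$, in order to test $\eta\in V$ against $\|\Pi\eta\|\ge\delta$. It returns $\hat f$ if the test accepts, and abstains otherwise. This meets both requirements on a certifying learner. Shrinking a function only reduces its overlaps. So the test uses at most $\lceil 9C_0\operatorname{Ov}(\mathcal B)\rceil$ labels, where
$$\mathcal B=\{\Pi f:f\in\mathcal F,\ \|\Pi f\|=\delta\}.$$
It remains to prove the following implication:
$$7(k+1)/\delta^2\le t<\operatorname{Ov}(\mathcal B)\quad\Longrightarrow\quad\operatorname{Ov}(\mathcal F_{\ge\delta^2/81})\ge t/4 .\tag{3}$$

Choose a prior $\pi$ on $\mathcal B$ with $\mathcal E_t(\pi)\le3$. Take $\rho$ and $p$ from Lemma 1 for $\mathcal F_{\ge\delta^2/81}$, and let $E=\mathcal E_t(\rho)$. The kernel $\cosh(t\langle\cdot,\cdot\rangle)$ is positive semidefinite, so Cauchy–Schwarz gives $\mathbb E_\pi p\le\sqrt{3E}$. Thus the support points with $p\le2\sqrt{3E}$ have $\pi$-mass at least $1/2$.

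Among these points take a maximal set with pairwise distances above $\delta/2$, say of size $M$. It divides them into $M$ cells of diameter at most $\delta$. Two draws from $\pi$ fall into a common cell with probability at least $1/(4M)$, and their inner product is then at least $\delta^2/2$. Since $\mathcal E_t(\pi)\le3$, we get $M\ge e^{t\delta^2/2}/24>9^k$.

The $M$ points are projections of members of the symmetric convex set
$$\mathcal F'=\{f\in\mathcal F:\|\Pi f\|\le\delta,\ p(\Pi f)\le2\sqrt{3E}\}.$$
Let $K=(I-\Pi)\mathcal F'\subseteq V$. By comparing volumes in the span of $K$, at most $9^k$ disjoint translates of $K/8$ fit into $9K/8$. So two of our $M$ members, $f$ and $f'$, satisfy $(I-\Pi)(f-f')=(I-\Pi)f''/4$ for some $f''\in\mathcal F'$.

The function $h=\frac49(f-f'-f''/4)$ lies in $\mathcal F'\cap V^\perp$, and $\|h\|\ge\frac49(\delta/2-\delta/4)=\delta/9$. Lemma 1 gives $0.9E\le p(h)\le2\sqrt{3E}$, so $E<15$. Finally, $\cosh(x/4)-1\le(\cosh x-1)/16$ implies $\mathcal E_{t/4}(\rho)<2$. This proves (3). ∎

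Up to logarithms, $k/\epsilon$ is the semi-supervised rate of [20, Theorem 2]. The overlap complexity is therefore the additional price of not trusting the assumption.

### 5.2 Comparison to Model Selection

Choosing between given hypotheses is cheap, by the following standard bound.

**Lemma 5.** *Given $N$ functions $f_l:\mathcal X\to[-1,1]$ and at least $C\epsilon^{-1}\ln(2N/\beta)$ fresh labels, the least squares choice $\hat f$ satisfies $\|\hat f-\eta\|^2\le3\min_l\|f_l-\eta\|^2+\epsilon$ with probability at least $1-\beta$.*

*Proof.* The variable $(Y-f_l(X))^2-(Y-\eta(X))^2$ has mean $a_l=\|f_l-\eta\|^2$, absolute value at most $16$, and variance at most $64a_l$. By Bernstein's inequality and a union bound, with probability at least $1-\beta$ each sample mean is within $a_l/2+\epsilon/4$ of $a_l$. The claim follows. ∎

So $O(1/\epsilon)$ extra labels suffice to compete with the better of a semi-supervised and a supervised solution, however large $\mathcal F$ is. With few labels, however, both solutions may be bad, and the comparison does not reveal this. The next subsection shows that finding out must cost more.

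### 5.3 The Limits of Certified Semi-Supervised Learning

If an assumption removes an amount $D$ of local metric entropy, then testing it costs at least of order $\sqrt D/\epsilon$ labels. The proof combines Lemma 1 with the Gaussian shift argument behind the dual Sudakov inequality [18, Section 3.3].

**Theorem 3.** *Let $\mathcal F=-\mathcal F$ be convex, and let $0\in\mathcal G$. Suppose that $\mathcal F$ contains $M$ functions of norm at most $\delta$ with pairwise distances above $8\sqrt\epsilon$. Suppose that $M'$ balls of radius $\sqrt\epsilon$ cover $\{g\in\mathcal G:\|g\|\le\delta+\sqrt\epsilon\}$. If $D=\ln(M/M')\ge2$, then*
$$m^{\rm test}(\epsilon)\ge\operatorname{Ov}(\mathcal A_\epsilon)\ge\frac{\sqrt D}{2\delta^2}.$$

*Proof.* Let $\Theta=\{f\in\mathcal A_\epsilon:\|f\|\le\delta\}$. We first observe that among any $M'+1$ of the given functions there are $f,f_0$ with $(f-f_0)/2\in\Theta$. To see this, fix $f_0$ among them. The $M'+1$ functions $(f-f_0)/2$ lie in $\mathcal F$, have norm at most $\delta$, and are more than $4\sqrt\epsilon$ apart. Each one outside $\mathcal A_\epsilon$ is within $2\sqrt\epsilon$ of one of the $M'$ centers, and no two can share a center. In particular, $\Theta$ is nonempty.

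Put $t=\sqrt D/(2\delta^2)$, and take $\rho$ and $p$ from Lemma 1 for $\Theta$. Work in the span of the $M$ functions. Let $K$ be the symmetric convex set $\{v:p(v)\le3/2\}$, and let $\gamma$ be a centered Gaussian vector with covariance $(\delta^2/D)I$. Then
$$\mathbb Ep(\gamma)\le e^{t^2\delta^4/(2D)}=e^{1/8}.$$
Markov's inequality for $p-1\ge0$ gives $\Pr[\gamma\in K]\ge1/2$. By the symmetry of $K$, each given function $f$ satisfies
$$\Pr[\gamma\in f+K]=e^{-D\|f\|^2/(2\delta^2)}\,\mathbb E\big[\mathbf 1_K(\gamma)\cosh(D\langle\gamma,f\rangle/\delta^2)\big]\ge\tfrac12e^{-D/2}.$$

Since $\frac12Me^{-D/2}>M'$, some point lies in more than $M'$ of the sets $f+K$. Any two of the corresponding functions satisfy $(f-f_0)/2\in K$. By our first observation, $K$ meets $\Theta$. Lemma 1 now gives $0.9\,\mathcal E_t(\rho)\le3/2$, so $\operatorname{Ov}(\mathcal A_\epsilon)\ge t$. The bound on $m^{\rm test}$ follows from Theorem 1. ∎

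**Corollary 1 (square root law).** *For every $P$, every convex $\mathcal F=-\mathcal F$ and every $\mathcal G$ containing $0$,*
$$m^{\rm cert}(\epsilon)\ge c\Big(m^{\rm semi}(9\epsilon)+\sqrt{m^{\rm free}(C\epsilon)/\epsilon}\Big).$$

*Proof.* For the first term, run a certifying learner a constant number of times. If $\eta\in\mathcal G$, then with probability at least $9/10$ more than half of the runs return a good hypothesis. Choose an output that is within $2\sqrt\epsilon$ of the outputs of more than half of the runs. It is within $3\sqrt\epsilon$ of $\eta$.

For the second term let $\delta=128\sqrt{5\epsilon}$. If all of $\mathcal F$ has norm at most $\delta$, then $m^{\rm free}(\delta^2)=0$ and we are done. Otherwise, let $M$ be the largest number of members of $\mathcal F$ with norm at most $\delta$ and pairwise distances above $\delta/16$. A segment through the origin shows that $M\ge17$. Apply Theorem 3 with the restricted class $\{0\}$ and accuracy $5\epsilon$. Together with Theorem 2 this gives
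$$m^{\rm cert}(\epsilon)\ge\operatorname{Ov}(\mathcal F_{\ge5\epsilon})\ge\sqrt{\ln M}/(2\delta^2).$$
We may thus assume that $M$ is finite, and it suffices to show $m^{\rm free}(\delta^2)\le C\delta^{-2}\ln M$. This is the local entropy bound of Le Cam and Birgé [17, 6], which we prove for completeness.

Suppose we know $f\in\mathcal F$ with $\|f-\eta\|\le r=2^l\delta$, where $l\ge1$. Take a maximal subset of $\{g\in\mathcal F:\|g-f\|\le r\}$ with pairwise distances above $r/16$. The map $g\mapsto2^{-l}(g-f)$ shows that it has at most $M$ elements, and one of them is within $r/16$ of $\eta$. By Lemma 5, $C(\ln M+l)/r^2$ fresh labels select an element within $r/2$ of $\eta$, except with probability $2^{-l}/10$. Start from $f=0$ and the smallest $l$ with $2^l\delta\ge1$, and descend to $l=1$. Summing over $l$ gives the claim. ∎

For some convex classes there is no saving at all. Let $P$ be uniform on $\{-1,1\}^N$, and let $\mathcal F$ consist of the linear functions whose coefficients have $\ell_1$-norm at most $1$. The MR penalty with $W\equiv1$ and $\tau=0$ gives $\mathcal G=\{0\}$. Let $\epsilon=1/q$ for an integer $q$, and let $N\ge4q^4$ be a multiple of $q$.

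Split the coordinates into $q$ equal blocks, and let $\theta$ average one uniformly chosen coordinate from each block. Then $\|\theta\|^2=\epsilon$, and $q^2\langle\theta,\theta'\rangle$ is binomial with parameters $q$ and $q/N$. For $t=q^2\ln(N/(2q^2))$ we get $\mathcal E_t\le(1+1/(2q))^q<2$. Hence $m^{\rm test}(\epsilon)\ge\frac12\epsilon^{-2}\ln N$. By the usual Rademacher bound, supervised least squares learns all of $\mathcal F$ with the same order of labels.

## 6 Certifying Manifold Regularization

For kernel classes the square root law is attained. Let $H$ be a separable reproducing kernel Hilbert space with measurable feature map $\Phi$, where $\|\Phi(x)\|_H\le1$. Let $\mathcal F$ be its unit ball, and let $\Sigma=\mathbb E\,\Phi(X)\otimes\Phi(X)$. Write $d(\epsilon)$ for the number of eigenvalues of $\Sigma$ that are at least $\epsilon$.

We check a candidate $g\in\mathcal F$, for instance the MR solution, with a regularized U-statistic of the kind used in [10, 14]. Put $\lambda=\epsilon/24$, and let $\hat\Sigma$ be the empirical version of $\Sigma$ on $m$ unlabeled points. Let $J$ be one of the following:

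- (a) the projection onto the eigenvectors of $\hat\Sigma$ with eigenvalue at least $\lambda$;
- (b) the identity.

With $B=(\hat\Sigma+\lambda I)^{-1/2}J$ and $n$ fresh labeled points, define
$$\xi_i=(Y_i-g(X_i))\,B\Phi(X_i),\qquad U=\frac1{n(n-1)}\sum_{i\ne l}\langle\xi_i,\xi_l\rangle_H .$$
We accept $g$ if $U\le3\epsilon/8$. The statistic can be computed from the kernel matrix of the $n+m$ points.

**Theorem 4.** *Let $\epsilon\le1$ and $m\ge C\epsilon^{-2}$. Let $n\ge C(1+\sqrt{d(\epsilon/32)})/\epsilon$ in case (a), and $n\ge C\epsilon^{-3/2}$ in case (b). With probability at least $0.98$, the test accepts if $\|g-\eta\|^2\le\epsilon/4$, and rejects if $Q(g)>\inf_{\mathcal F}Q+\epsilon$. In case (b) the second guarantee holds even when $\eta\notin\mathcal F$.*

*Proof.* We have $\mathbb E\|\hat\Sigma-\Sigma\|_{\rm HS}^2\le1/m$. So $\|\hat\Sigma-\Sigma\|_{\rm op}\le\lambda/4$ with probability at least $0.99$, and we fix such an unlabeled sample. Then $\Gamma=B\Sigma B$ satisfies $0\preceq\Gamma\preceq J$. In case (a), Weyl's inequality gives $\operatorname{tr}\Gamma^2\le\operatorname{rank}J\le d(\epsilon/32)$. In case (b), $\operatorname{tr}\Gamma^2\le\operatorname{tr}\Gamma\le1/\lambda$.

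Let $\mu=\mathbb E(Y-g(X))\Phi(X)$ and $u=\mathbb EU=\|B\mu\|_H^2$. If $\eta\in\mathcal F$, then $\mu=\Sigma(\eta-g)$. Since $\|\Gamma\|_{\rm op}\le1$, this gives $u\le\|\eta-g\|^2$.

For the other direction take $f\in\mathcal F$ and put $h=f-g$, so that $\|h\|_H\le2$. Because $\Sigma\succeq\hat\Sigma+\lambda I-\frac54\lambda I$,
$$Q(g)-Q(f)=2\langle\mu,h\rangle_H-\langle h,\Sigma h\rangle_H\le\|(\hat\Sigma+\lambda I)^{-1/2}\mu\|_H^2+5\lambda .$$
In case (b) the right side equals $u+5\lambda$, with no assumption on $\eta$. In case (a) we have $\|(I-J)\Sigma(\eta-g)\|_H\le\frac52\lambda$, so the right side is at most $u+12\lambda$. In both cases an excess risk above $\epsilon$ forces $u>\epsilon/2$.

A wrong decision therefore requires $|U-u|\ge\max(\epsilon/8,u/4)$. Since $\mathbb E\,\xi_1\otimes\xi_1\preceq16\Gamma$, the variance formula for U-statistics gives
$$\operatorname{Var}U\le\frac{64u}{n}+\frac{512\operatorname{tr}\Gamma^2}{n(n-1)}.$$
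By Chebyshev's inequality, a wrong decision has probability at most $0.01$ for the stated $n$. ∎

**Corollary 2.** *For every such kernel, every $P$ and every MR penalty,*
$$c\Big(m^{\rm semi}(9\epsilon)+\sqrt{\frac{m^{\rm free}(C\epsilon)}{\epsilon}}\Big)\le m^{\rm cert}(\epsilon)\le m^{\rm semi}(\epsilon/4)+C\sqrt{\frac{m^{\rm free}(c\epsilon)}{\epsilon}} .$$

*Proof.* The lower bound is Corollary 1. If $d(\epsilon/32)=0$, the hypothesis $0$ is always good. Otherwise, run a semi-supervised learner with accuracy $\epsilon/4$, project its output onto the closed convex set $\mathcal F\subseteq L^2(P)$, and apply Theorem 4(a). It remains to show that, for all $a>0$,
$$m^{\rm free}(a/64)\ge2d(a)/a.\tag{4}$$

Let $d=d(a)\ge1$. The class $\mathcal F$ contains a $d$-dimensional ball of radius $\sqrt a$, and hence $4^d$ functions of norm at most $\sqrt a$ with pairwise distances above $\sqrt a/4$. A learner with accuracy $a/64$ identifies which of them is $\eta$. With labels $Y=2s$, one example has Kullback–Leibler divergence at most $a/4$ from the case $\eta=0$. Fano's inequality gives $na/4\ge0.9\,d\ln4-\ln2$, which implies (4). ∎

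## 7 Example: Concentric Circles

We revisit the geometry used in [20]. Let $P$ give mass $1/2$ to each of two concentric circles, uniformly in the angle $\varphi$. Fix $b>1$. Let the kernel vanish between the circles. Within each circle let it be proportional to $\sum_{l\ge0}(l+1)^{-b}\cos(l(\varphi-\varphi'))$, normalized to equal $1$ on the diagonal. Then $d(\epsilon)$ has order $\epsilon^{-1/b}$.

Let $W$ be positive within the circles and zero between them, and take $\tau=0$. Then $\mathcal G$ consists of the members of $\mathcal F$ that are constant on each circle. As $\epsilon\to0$ we obtain the following, with constants depending on $b$.

| Task | Labels |
|---|---|
| Learn, trusting the assumption | $O(\epsilon^{-1})$ |
| Select between two given solutions | $O(\epsilon^{-1})$ |
| Test the assumption, or learn with a certificate | $\Theta(\epsilon^{-1-1/(2b)})$ |
| Learn without the assumption | $\Theta(\epsilon^{-1-1/b})$ |

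The first row amounts to estimating two means, and the second is Lemma 5. For the last row, estimate the leading $d(\epsilon/2)$ coefficients of $\eta$, and use (4) for the lower bound.

For the third row, the certificate is covered by Corollary 2. To test the assumption, learn a candidate in $\mathcal G$ and apply Theorem 4(a) at accuracy $\epsilon/2$. The matching lower bound is Theorem 3 with $\delta=16\sqrt\epsilon$, $M=2^{d(256\epsilon)}$ and $M'=O(1)$. Letting $b\to1$ shows that the distribution independent exponent $3/2$ in Theorem 4(b) cannot be improved.

## 8 Discussion and Conclusion

Model selection can exploit a semi-supervised assumption with $O(1/\epsilon)$ extra labels, but it cannot verify the assumption. The cost of verification is governed by the overlap complexity. For symmetric convex classes, an assumption may reduce the label complexity from $D/\epsilon$ to $1/\epsilon$, but a certified reduction stops at $\sqrt D/\epsilon$. Kernel classes reach this limit, whereas high-dimensional $\ell_1$-balls allow no certified reduction beyond a constant.

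With $V=\{0\}$, the proofs of Lemmas 2 and 4 use nothing specific to regression. Replace $s\theta(x)$ by any function $u$ with $|u|\le1$ and mean zero under a distribution $P_0$. The same proofs then determine, up to a universal constant, the sample complexity of testing $P_0$ against any family of densities $1+u$. They turn Le Cam's description of testing by distances between convex hulls [16] into a condition on pairwise inner products.

Several restrictions remain. The general test uses $P$, has very large constants, and need not be computationally efficient. The two bounds of Theorem 1 differ by the entropy of $\mathcal G$, and we do not know the exact dependence for large restricted classes. Apart from the rejection guarantee of Theorem 4(b), our upper bounds assume $\eta\in\mathcal F$. Finally, all results concern the square loss, and the corresponding question for the hinge loss is open.
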